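\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp integral criterion for the Lyapunov gain in\\ finite-time input-to-state stabilization of heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which Lyapunov gains are compatible with finite-time input-to-state stability (FTISS) for heat equations with limited actuation. A Lyapunov gain amounts to a margin $\eps$: finite-time convergence has to persist under disturbances with $\|f\|\le\|x\|\eps(\|x\|)$. Margins are taken continuous, nondecreasing and at most one. For rapidly stabilizable linear parabolic systems, we first bound from below the settling time of every causal controller that keeps the state in a fixed ball. We then construct continuous time-invariant feedback laws with FTISS Lyapunov functionals. For finitely many inputs and margins bounded below by a power, the two results match up to a constant factor in the margin. For the heat equation with a bounded potential controlled from a non-dense open set, in any dimension, and for a constant-coefficient equation on $(0,1)$ with Neumann boundary control, a margin is attainable near the origin if and only if
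\[
\int_0^1\frac{\mathrm{d}s}{s\ln^2(2/\eps(s))}<\infty .
\]
In particular, no constant margin is attainable. In the boundary case, under a slow-variation condition on $\eps$, the least worst-case settling time from a small ball of radius $\rho$ is asymptotic to $8\pi^{-2}\ln^2(1+\sqrt2)$ times the same integral over $(0,\rho)$.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) goes back to Sontag \cite{Sontag} and is now a standard language for the robustness of both ordinary and partial differential equations (PDEs); see \cite{KK,MP}. One reason for its success is that ISS comes with a stability margin: stability survives every perturbation that is small enough relative to the state \cite{SW}.

Finite-time input-to-state stability (FTISS) requires in addition that the effect of the initial state disappear in finite time \cite{HJF,LEPP}. Sun, Zheng and Zhu \cite{SZZ} carried this notion over to infinite dimensions. They showed that FTISS follows from an FTISS Lyapunov functional (FTISS-LF), whose defining property is
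\begin{equation}\label{intro}
\|x\|\ge\chi(\|f\|_\infty)\ \Longrightarrow\ \dot V_f(x)\le -MV^{\sigma_0}(x),\qquad 0<\sigma_0<1 .
\end{equation}
For a heat equation with the damping $|w|^{r-1}w$ acting at every point, they obtained such a functional with the Lyapunov gain $\chi(s)=Cs^{2/(1+r)}$. They left open the design of feedback controls that make parabolic PDEs FTISS.

The design is delicate when the control acts only on the boundary or on a subdomain. Finite-time stabilization by time-varying feedback is due to Coron and Nguyen \cite{CN} in one dimension and to Xiang \cite{Xiang} in any dimension; see \cite{GHMXZ,XXZ} for recent work on the underlying quantitative rapid stabilization. State-dependent switching was used in \cite{PCR}. Boundary controllers that give finite-time stability without disturbances and ISS with them were obtained in \cite{HEPW,ZZ}. In open loop, the source term method \cite{LTT} handles perturbations of higher polynomial order.

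These results do not say how much robustness finite-time convergence can have. This is the question of which $\chi$ can occur in \eqref{intro}. Indeed, write $\chi^{-1}(\rho)=\rho\eps(\rho)$. Then \eqref{intro} says that the state still vanishes in finite time under unknown perturbations of relative size below $\eps(\|x\|)$. In finite dimensions, a sufficient condition for tolerating a constant $\eps$ is given in \cite{BB}, and limitations caused by bounded feedback gains are studied in \cite{ACVC}. We know of no earlier necessary and sufficient condition on $\eps$ for a parabolic PDE, or even for a chain of integrators.

This work provides such conditions for continuous nondecreasing margins $\eps\le1$. Its contributions are:
\begin{enumerate}[(i)]
\item a lower bound on the worst-case settling time of a rapidly stabilizable linear parabolic system, valid for all causal controllers that keep the state in a fixed ball, including those that measure the disturbance (Theorem~\ref{th1});
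\item a construction of continuous time-invariant feedback laws with FTISS-LFs (Theorem~\ref{th2}), which yields an integral criterion, sharp up to a constant factor in $\eps$, when there are finitely many inputs and $\eps$ is bounded below by a power (Theorem~\ref{th3});
\item an exact criterion for two classes of heat equations and, for boundary control and slowly varying margins, the exact asymptotics of the optimal settling time (Theorem~\ref{th4}).
\end{enumerate}

The mechanism is peaking, in the sense of \cite{SK,Seidman}. To impose the decay rate $\lambda$ on a heat equation, a controller must first amplify some states by $e^{c\sqrt\lambda}$. A perturbation of relative size $\eps$ can turn this peak into a new state of the same kind. This limits $\lambda$ to the order $\ln^2(1/\eps)$, and the criterion is the Osgood condition for that rate. The main new step is Lemma~\ref{slot}, which makes this argument work against an arbitrary controller. The construction in (ii) combines known devices: Riccati feedback for rapid stabilization \cite{XXZ}, quadratic stabilization under norm-bounded uncertainty \cite{KPZ}, interpolation of nested ellipsoids \cite{WK}, and implicit Lyapunov functions \cite{Korobov,PEP}.

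Section~\ref{s21} introduces margins and settling times. Sections~\ref{s22} and~\ref{s23} contain the lower bound and the construction, which are combined in Section~\ref{s24}. Section~\ref{s3} treats heat equations, and Section~\ref{s4} concludes.

\paragraph{Notation.} All Hilbert spaces are real and separable. The norm of the state space $X$ is $\|\cdot\|$, and $\ip{\cdot}{\cdot}$ denotes its scalar product or a duality pairing extending it. We write $L(X,Y)$ for the bounded linear operators, $L^\infty:=L^\infty(\R_{\ge0};X)$ with norm $\|\cdot\|_\infty$, and $a_+:=\max\{a,0\}$. Inequalities between self-adjoint operators refer to their quadratic forms. The comparison classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{GKL}$ are those of \cite{SZZ}. The constant $C$ may change from line to line and never depends on $\lambda$.

\section{FTISS stabilization of abstract parabolic systems}

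\subsection{The notions of margin and settling time}\label{s21}

Let $\VV\subset X\subset\VV'$ be Hilbert spaces with dense and compact embeddings, and let $U$ be a Hilbert space. We consider
\begin{equation}\label{sys}
\dot x=Ax+Bu+f,\qquad x(0)=x_0,
\end{equation}
with control $u$ and disturbance $f$, under the following assumption.
\begin{itemize}
\item[\textbf{(H1)}] $A\in L(\VV,\VV')$, $B\in L(U,\VV')$, and there are $\omega\ge1$, $a_0>0$ such that $\ip{Av}{v}\le\omega\|v\|^2-a_0\|v\|_\VV^2$ for all $v\in\VV$.
\end{itemize}
We use the standard consequences of (H1) \cite{DL}. For $x_0\in X$, $u\in L^2_{\rm loc}(\R_{\ge0};U)$ and $f\in L^\infty$, there is a unique solution in $L^2_{\rm loc}(\VV)\cap H^1_{\rm loc}(\VV')$. It is continuous in $X$ and satisfies
\begin{equation}\label{energy}
\tfrac{\mathrm d}{\mathrm dt}\|x\|^2\le2\omega\|x\|^2+C\|u\|_U^2+2\ip fx .
\end{equation}
The semigroup $S(t)$ generated by $A$ is analytic, $\|S(t)\|\le e^{\omega t}$, and $\|S(t)^*\|_{L(X,\VV)}\le Ct^{-1/2}$ for $0<t\le1$.

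For $\lambda\ge\omega$, with infima taken over the solutions of \eqref{sys} with $f=0$, define
\begin{gather*}
W_\lambda(x_0):=\inf_u\int_0^\infty e^{\lambda t}\|x(t)\|\dd t,\qquad G(\lambda):=\sup_{\|x_0\|=1}W_\lambda(x_0),\\
\widehat G(\lambda):=\sup_{\|x_0\|=1}\inf_u\Big(\frac1\lambda\int_0^\infty e^{2\lambda t}\big(\|x(t)\|^2+\lambda^{-2}\|u(t)\|_U^2\big)\dd t\Big)^{1/2}.
\end{gather*}
The Cauchy--Schwarz inequality gives $G(\lambda)\le\widehat G(2\lambda)$. Throughout this section we also assume rapid stabilizability:
\begin{itemize}
\item[\textbf{(H2)}] $G(\lambda)<\infty$ for all $\lambda\ge\omega$.
\end{itemize}
Then $W_\lambda$ is a seminorm, nondecreasing in $\lambda$. We set
\[
\Lambda(s):=\inf\{\lambda\ge\omega\mid G(\lambda)>s\},\qquad \inf\emptyset:=\infty,\quad 1/\infty:=0 .
\]

A \emph{feedback law} is a continuous map $k:X\to U$ with $k(0)=0$ that is locally Lipschitz on $X\setminus\{0\}$ and satisfies $\|k(x)\|_U\le C(1+\|x\|)$. By the Aubin--Lions lemma, Schauder's theorem and \eqref{energy}, the closed loop $u=k(x)$ has a global solution for all $x_0\in X$ and $f\in L^\infty$. The solution is unique until it first vanishes.

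\begin{definition}\label{defLF}
A \emph{margin} is a continuous nondecreasing function $\eps:\R_{>0}\to(0,1]$. A continuous $V:X\to\R_{\ge0}$ is an \emph{FTISS-LF with margin $\eps$} for a closed loop if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$, $M>0$ and $\sigma_0\in(0,1)$ such that $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ and, for all $x_0\ne0$ and $f\in L^\infty$,
\[
\|f\|_\infty\le\|x_0\|\eps(\|x_0\|)\ \Longrightarrow\ \limsup_{t\to0^+}\frac{V(x(t))-V(x_0)}t\le-MV^{\sigma_0}(x_0).
\]
A margin $\eps$ is \emph{attainable} if some feedback law admits an FTISS-LF whose margin coincides with $\eps$ near zero.
\end{definition}

This is the FTISS-LF of \cite{SZZ} with $\chi^{-1}(\rho)=\rho\eps(\rho)$ and measurable disturbances. The Lyapunov argument of \cite[Theorem~1]{SZZ} applies to each solution separately and gives the FTISS estimate
\begin{equation}\label{ftiss}
\|x(t)\|\le\beta(\|x_0\|,t)+\gamma(\|f\|_\infty),\qquad\beta\in\mathcal{GKL},\ \gamma\in\mathcal K .
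\end{equation}
A margin that lies below an attainable one near zero is itself attainable.

The lower bounds concern a much larger class of controllers.

\begin{definition}\label{defT}
A \emph{causal controller} is any map $(x_0,f)\mapsto u$ from $X\times L^\infty$ to $L^2_{\rm loc}(\R_{\ge0};U)$ such that $u|_{[0,t]}$ depends only on $x_0$ and $f|_{[0,t]}$. For $\|x_0\|<1$, let $t_*\le\infty$ be the first time at which $\|x(t)\|\in\{0,1\}$. The disturbance is \emph{admissible} for $\eps$ if
\[
\|f(t)\|\le\|x(t)\|\,\eps(\|x(t)\|)\quad\text{for a.e. }t<t_* .
\]
For $\rho\in(0,1)$, the \emph{optimal settling time} $T_\eps(\rho)\le\infty$ is the infimum of the $T$ for which some causal controller ensures $t_*\le T$ and $x(t_*)=0$ for all $\|x_0\|\le\rho$ and all admissible $f$.
\end{definition}

Such a controller may be time-varying, may have infinite memory, and is not limited in amplitude. The level $1$ can be replaced by any fixed bound. A feedback law, switched off at the first zero of the state, defines a causal controller.

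\begin{lemma}\label{easy}
If $\eps$ is attainable, then $T_{\eps/2}(\rho)<\infty$ for small $\rho$.
\end{lemma}

\begin{proof}
Let the margin of $V$ equal $\eps$ on $(0,\bar\rho]$, where $\bar\rho<1$, and let $\alpha_2(\rho)<\alpha_1(\bar\rho)$. Suppose that $f$ is admissible for $\eps/2$, that $t<t_*$, and that $\|x(t)\|<\bar\rho$. By continuity, $\|f\|\le\|x(t)\|\eps(\|x(t)\|)$ a.e.\ on a short interval after $t$. Hence the upper right derivative of $V(x(t))$ is at most $-MV^{\sigma_0}(x(t))$. The state therefore stays in the ball of radius $\bar\rho$ and vanishes by the time $\alpha_2(\rho)^{1-\sigma_0}/(M(1-\sigma_0))$.
\end{proof}

\subsection{A lower bound for all causal controllers}\label{s22}

We first show that, during a time $1/\lambda$, an admissible disturbance can prevent $W_\lambda$ from decaying much faster than $e^{-\lambda t}$.

\begin{lemma}\label{slot}
Fix a causal controller and $\delta\in(0,\frac12]$. Suppose that $x_0$ and $f|_{[0,t_0]}$ have been chosen, with $0<\|x\|<1$ on $[0,t_0]$. Let $\lambda\ge\omega$ and $\varrho>0$ satisfy
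\[
\eps(\varrho)G(\lambda)>60/\delta,\qquad w:=W_\lambda(x(t_0))\ge17\varrho/\delta .
\]
Then $f$ can be continued admissibly so that
\begin{equation}\label{slotineq}
W_\lambda(x(t))\ge(1-\delta)e^{-\lambda(t-t_0)}w
\end{equation}
holds from $t_0$ until either $t=t_0+1/\lambda$ or $\|x(t)\|=1$.
\end{lemma}

\begin{proof}
Shift time so that $t_0=0$, and write $W=W_\lambda$. Choose a unit vector $\phi$ with $\eps(\varrho)W(\phi)\ge60/\delta$. The convex function $h\mapsto W(x(0)+h\phi)$ cannot take values below $w$ on both sides of $h=0$. Replacing $\phi$ by $-\phi$ if necessary, and using the triangle inequality, we have
\begin{equation}\label{convex}
W(x(0)+h\phi)\ge\max\{w,\ hW(\phi)-w\},\qquad h\ge0 .
\end{equation}

We apply the disturbance
\[
f(t)=e^{-1}\eps(\varrho)\,n(t)\,S(t)\phi,
\]
where the step function $n$ is built recursively. Put $s_0=0$. From time $s_i$ on, let $n=(\|x(s_i)\|-2\varrho)_+$, and let $s_{i+1}$ be the first later time at which $\|x\|$ differs from $\|x(s_i)\|$ by $\varrho$. Stop when $t=1/\lambda$ or $\|x(t)\|=1$. By causality, each step leaves the earlier trajectory unchanged. The $s_i$ cannot accumulate, because the limiting disturbance would be bounded and would therefore produce a continuous trajectory.

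We always have $\|x(t)\|\le n(t)+3\varrho$. If $n(t)>0$, we also have $\|x(t)\|\ge n(t)+\varrho$. Since $\|S(t)\|\le e$, it follows that $\|f(t)\|\le\eps(\varrho)n(t)\le\|x(t)\|\eps(\|x(t)\|)$ whenever $f(t)\neq0$. Thus $f$ is admissible.

Fix $t$ up to the stopping time and put
\[
m:=\int_0^tn,\qquad h(s):=e^{-1}\eps(\varrho)\int_s^tn,\qquad z(s):=x(s)+h(s)S(s)\phi .
\]
Then $\dot z=Az+Bu$ on $[0,t]$, $z(t)=x(t)$, and $\|z(s)\|\le n(s)+3\varrho+m$. Follow $z$ up to time $t$ and continue with an arbitrary control. Since $t\le1/\lambda\le1$, this gives
\begin{equation}\label{dp}
\bar w:=W(z(0))\le\int_0^te^{\lambda s}\|z(s)\|\dd s+e^{\lambda t}W(x(t))\le2em+3e\varrho+e^{\lambda t}W(x(t)).
\end{equation}
By \eqref{convex}, $\bar w\ge w$ and $60m/(e\delta)\le h(0)W(\phi)\le2\bar w$. Therefore
\[
2em\le\frac{4e^2}{60}\,\delta\bar w\le\frac{\delta\bar w}2,\qquad 3e\varrho\le\frac{3e}{17}\,\delta w\le\frac{\delta\bar w}2 .
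\]
Inserting these bounds into \eqref{dp} yields $e^{\lambda t}W(x(t))\ge(1-\delta)\bar w\ge(1-\delta)w$.
\end{proof}

Iterating the lemma gives our first main result.

\begin{theorem}\label{th1}
Assume \textup{(H1)} and \textup{(H2)}. For every margin $\eps$, every $\rho\in(0,1)$ and every $\delta\in(0,\frac12]$,
\begin{equation}\label{lower}
T_\eps(\rho)\ge\frac1{1+4\delta}\int_0^\rho\frac{\mathrm ds}{s\,\Lambda\big(60/(\delta\eps(s))\big)} .
\end{equation}
If the integral diverges, then for every causal controller there are $\|x_0\|=\rho$ and an admissible disturbance for which the state either never vanishes or reaches norm one first.
\end{theorem}

\begin{proof}
Put $q:=(1-\delta)/e$ and
\[
\varrho_n:=q^n\rho,\qquad\lambda_n:=(1+\delta)\Lambda\big(60/(\delta\eps(\varrho_n))\big),\qquad t_n:=\sum_{i<n}1/\lambda_i .
\]
The sequence $\lambda_n$ is nondecreasing, and $\eps(\varrho_n)G(\lambda_n)>60/\delta$ whenever $\lambda_n<\infty$. If $\lambda_0=\infty$, the integral is zero. Otherwise $G(\lambda_0)>60/\delta$, so we can choose $\|x_0\|=\rho$ with $W_{\lambda_0}(x_0)\ge17\rho/\delta$.

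Fix a causal controller. Suppose that $W_{\lambda_n}(x(t_n))\ge17\varrho_n/\delta$. By Lemma~\ref{slot}, either the state reaches norm one before vanishing, or it does not vanish on $[t_n,t_{n+1}]$ and $W_{\lambda_n}(x(t_{n+1}))\ge17\varrho_{n+1}/\delta$. As $W_\lambda$ is nondecreasing in $\lambda$, the step can be repeated as long as $\lambda_{n+1}<\infty$. If the process stops, we extend $f$ by zero. This shows that $T_\eps(\rho)\ge\sum_n1/\lambda_n$, and it proves the last assertion when this sum is infinite. Finally,
\[
\int_{\varrho_{n+1}}^{\varrho_n}\frac{\mathrm ds}{s\,\Lambda(60/(\delta\eps(s)))}\le\frac{(1+\delta)\ln(1/q)}{\lambda_n}\le\frac{(1+\delta)(1+2\delta)}{\lambda_n}\le\frac{1+4\delta}{\lambda_n}.\qedhere
\]
\end{proof}

\subsection{Constructing feedback laws and FTISS-LFs}\label{s23}

Let $\mathcal C$ be the set of self-adjoint coercive operators on $X$ of the form $cI+R$, with $c>0$ and $R\in L(X,\VV)$. These operators are bounded on $\VV$. The set $\mathcal C$ is closed under positive linear combinations and under inversion, because
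\begin{equation}\label{inverse}
(cI+R)^{-1}=c^{-1}I-c^{-1}R(cI+R)^{-1}.
\end{equation}
We begin with a single decay rate.

\begin{lemma}\label{level}
There is $C_0\ge2$ with the following property. Let $\lambda\ge\omega$, $\max\{1,\widehat G(\lambda)\}\le g<\infty$, and $D:=C_0(\lambda g)^6$. Then there are $K\in L(X,U)$ and $Y\in\mathcal C$ with $\|K\|\le D$ and $D^{-2}I\le Y\le I$ such that, for all $\delta\in(0,\frac12]$ and $p\in\VV$,
\begin{equation}\label{lmi}
\ip{(A+BK)Yp}{p}+\frac{\delta}{2g}\,\|p\|\,\|Yp\|\le-(1-\delta)\lambda\ip{Yp}{p}.
\end{equation}
\end{lemma}

\begin{proof}
Put $A_\lambda:=A+\lambda I$. The infimum of $\int_0^\infty(\|\xi\|^2+\lambda^{-2}\|v\|_U^2)\dd t$ subject to $\dot\xi=A_\lambda\xi+Bv$, $\xi(0)=x$, is at most $\lambda g^2\|x\|^2$. The linear-quadratic theory for analytic semigroups \cite[Chapter~2]{LT} applies, since $D((\omega I-A^*)^{3/4})\subset\VV$. It states that the infimum equals $\ip{\Pi x}{x}$ for a self-adjoint $\Pi\ge0$ belonging to $L(X,\VV)$, that the optimal control is $v=K\xi$ with $K=-\lambda^2B^*\Pi$, and that
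\begin{equation}\label{are}
\ip{A_\lambda x}{\Pi y}+\ip{A_\lambda y}{\Pi x}+\ip xy=\lambda^2\ip{B^*\Pi x}{B^*\Pi y}_U,\qquad x,y\in\VV .
\end{equation}
In particular, $\Pi\le\lambda g^2I$.

To bound $K$, let $\xi$ be the optimal trajectory and put $\tau:=1/\lambda$. By \eqref{are}, the derivative of $\ip{\Pi\xi(t)}{e^{\lambda t}S(t)y}$ is $-\ip{\xi(t)}{e^{\lambda t}S(t)y}$. Hence
\[
\Pi x=\int_0^\tau e^{\lambda t}S(t)^*\xi(t)\dd t+e\,S(\tau)^*\Pi\xi(\tau).
\]
Since $\|v\|_{L^2}\le\lambda^{3/2}g\|x\|$, the energy estimate gives $\|\xi\|\le C\lambda^{3/2}g\|x\|$ on $[0,\tau]$. Thus $\|\Pi x\|_\VV\le C\lambda^3g^3\|x\|$ and $\|K\|\le C\lambda^5g^3$.

By (H1) and Young's inequality, there is $\eta$ with $1\le\eta^{-1}\le C\lambda^{10}g^6$ such that $2\eta\ip{(A_\lambda+BK)x}{x}\le\|x\|^2$ on $\VV$. Let $P:=2\Pi+\eta I\in\mathcal C$. Then $\eta I\le P\le3\lambda g^2I$. For $p\in\VV$ and $x=P^{-1}p$, equation \eqref{are} gives
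\[
2\ip{(A+BK)x}{p}\le-2\lambda\ip xp-\|x\|^2 .
\]Moreover, $\|p\|^2\le3\lambda g^2\ip xp$, so that
\[
\frac\delta g\,\|p\|\,\|x\|\le\|x\|^2+\frac{\delta^2}{4g^2}\|p\|^2\le\|x\|^2+2\delta\lambda\ip xp .
\]
Adding these inequalities proves \eqref{lmi} for $P^{-1}$, and hence for $Y:=\eta P^{-1}$. The stated bounds follow by taking $C_0$ large.
\end{proof}

Inequality \eqref{lmi} is homogeneous and convex in the pair $(Y,KY)$. This allows us to join the different rates continuously, which is our second main result.

\begin{theorem}\label{th2}
Assume \textup{(H1)}. Let $\eps$ be a margin and $\delta\in(0,\frac12]$. Let $\lambda_j\ge\omega$ and $g_j\ge\max\{1,\widehat G(\lambda_j)\}$ be nondecreasing sequences of finite numbers, and let $\rho_j\in(0,1]$ be nonincreasing, $j\ge0$. Put $D_j:=C_0(\lambda_jg_j)^6$ and suppose that
\begin{equation}\label{hyp}
\eps(\rho_j)\le\frac{\delta}{4g_{j+1}},\qquad
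\theta_j:=\sum_{i\ge j}\frac{\ln(\rho_i/\rho_{i+1})+3\ln D_{i+1}}{(1-\delta)\lambda_i}<\infty,\qquad j\ge0 .
\end{equation}
Then there are a feedback law and a function $\Theta:X\to\R_{\ge0}$ such that $\Theta^2$ is an FTISS-LF with margin $\bar\eps(\rho):=\eps(\min\{\rho,\rho_0\})$, and
\begin{equation}\label{upper}
T_\eps(\rho)\le\sup_{\|x\|\le\rho}\Theta(x)\quad\text{for small }\rho .
\end{equation}
Moreover, with $r_j:=\rho_j\prod_{i\le j}D_i^{-2}$, every $x$ in the shell $\{\theta_{j+1}\le\Theta\le\theta_j\}$ satisfies
\begin{equation}\label{shell}
\frac{r_{j+1}}{D_{j+1}}\le\|x\|\le r_j,\qquad\Theta(x)\le\theta_j+\frac{\ln(D_j\|x\|/r_j)}{(1-\delta)\lambda_j}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: nested ellipsoids.} Let $(K_j,Y_j)$ be given by Lemma~\ref{level} for $(\lambda_j,g_j)$. Put $Z_j:=r_j^2Y_j$, $\ell_j:=(1-\delta)\lambda_j$, and
\[
\kappa_j:=\Big(\frac{r_{j+1}}{r_jD_{j+1}}\Big)^2=e^{-2\ell_j(\theta_j-\theta_{j+1})}.
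\]
Since $(r_j/D_j)^2I\le Z_j\le r_j^2I$ and $r_{j+1}\le r_j/(2D_j)$, we have $\kappa_jZ_j\le Z_{j+1}\le\frac14Z_j$. For $\theta\in[\theta_{j+1},\theta_j]$, define
\begin{gather*}
\sigma:=\frac{e^{-2\ell_j(\theta_j-\theta)}-\kappa_j}{1-\kappa_j}\in[0,1],\\
Y(\theta):=\sigma Z_j+(1-\sigma)Z_{j+1},\qquad F(\theta):=\sigma K_jZ_j+(1-\sigma)K_{j+1}Z_{j+1}.
\end{gather*}
Then $Y'(\theta)$ is coercive, and
\begin{equation}\label{Yprime}
Y(\theta)\ge e^{-2\ell_j(\theta_j-\theta)}Z_j,\qquad Y'(\theta)\le2\ell_je^{-2\ell_j(\theta_j-\theta)}Z_j\le2\ell_jY(\theta).
\end{equation}
For $\theta\ge\theta_0$, put $Y(\theta):=e^{2\ell_0(\theta-\theta_0)}Z_0$ and $F(\theta):=K_0Y(\theta)$.

\emph{Step 2: the feedback law.} For $x\ne0$, the function $\theta\mapsto\ip{Y(\theta)^{-1}x}{x}$ decreases continuously and strictly from $\infty$ to $0$. Let $\Theta(x)$ be the point where it equals one, and set
\[
p(x):=Y(\Theta(x))^{-1}x,\qquad k(x):=F(\Theta(x))p(x),\qquad\Theta(0):=0,\quad k(0):=0 .
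\]
The number $\|x\|^2$ lies between the bottom and the top of the spectrum of $Y(\Theta(x))$. Both are $\mathcal K_\infty$-functions of $\Theta(x)$. This gives the $\mathcal K_\infty$ bounds on $\Theta^2$ and, together with \eqref{Yprime}, the estimates \eqref{shell}.

Each formula for $Y$ extends to a slightly larger open interval on which $Y\in\mathcal C$ and $Y'$ is coercive. By the implicit function theorem, $\Theta$ coincides on each closed shell, and on $\{\Theta\ge\theta_0\}$, with a function $\widetilde\Theta$ that is smooth on a neighborhood of that set. Its gradient is
\begin{equation}\label{grad}
\nabla\widetilde\Theta(x)=\frac{2p}{\ip{Y'p}{p}},\qquad p=Y(\widetilde\Theta(x))^{-1}x .
\end{equation}
Near an interface $\{\Theta=\theta_j\}$, the function $\Theta-\theta_j$ is the positive part of one smooth function minus the positive part of another. Hence $\Theta$ and $k$ are locally Lipschitz on $X\setminus\{0\}$.

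On shell $j$ we have $\ip{Yp}{p}=1$, so $\|\sigma Z_jp\|\le r_j$ and $\|(1-\sigma)Z_{j+1}p\|\le r_{j+1}$. Thus
\[
\|k(x)\|_U\le D_jr_j+D_{j+1}r_{j+1}\le4^{-j},
\]
and $k$ is continuous at zero. Since $k(x)=K_0x$ for $\Theta(x)\ge\theta_0$, the map $k$ is a feedback law.

\emph{Step 3: decay.} Let $x$ be a closed-loop solution on an interval where it does not vanish. By \eqref{inverse}, the gradient \eqref{grad} has the form $Q(x)x$, where $Q$ is continuous from an open subset of $X$ to $L(\VV)$. Time mollifications of $x$ converge locally in $C(X)\cap L^2(\VV)\cap H^1(\VV')$, so the chain rule for $\widetilde\Theta(x(t))$ passes to the limit. It follows that $\Theta(x(t))$ is locally absolutely continuous. Two such functions have the same derivative a.e.\ on the set where they agree. Hence
\[
\frac{\mathrm d}{\mathrm dt}\Theta(x(t))=\frac{2\ip{\dot x}{p}}{\ip{Y'p}{p}}\quad\text{a.e.},
\]
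where $Y'$ is computed on a piece containing $x(t)$.

Consider a time at which $x\in\VV$ lies in shell $j$ and $\|f\|\le2\|x\|\bar\eps(\|x\|)$. As $\|x\|\le\rho_j$, condition \eqref{hyp} gives
\[
\|f\|\le\frac{\delta}{2g_{j+1}}\|x\|\le\sigma\frac{\delta}{2g_j}\|Z_jp\|+(1-\sigma)\frac{\delta}{2g_{j+1}}\|Z_{j+1}p\| .
\]
Adding \eqref{lmi} for $Z_j$ and $Z_{j+1}$ with weights $\sigma$ and $1-\sigma$, we obtain
\[
\ip{\dot x}{p}=\ip{AYp+BFp+f}{p}\le-\ell_j\ip{Yp}{p}\le-\tfrac12\ip{Y'p}{p}.
\]
The same computation, with $Z_0$ alone, applies on $\{\Theta\ge\theta_0\}$. Thus, for a.e.\ $t$ with $x(t)\neq0$,
\begin{equation}\label{decay}
\|f(t)\|\le2\|x(t)\|\bar\eps(\|x(t)\|)\ \Longrightarrow\ \frac{\mathrm d}{\mathrm dt}\Theta(x(t))\le-1 .
\end{equation}
If $x_0\ne0$ and $\|f\|_\infty\le\|x_0\|\bar\eps(\|x_0\|)$, the premise of \eqref{decay} holds for small $t$. So $\Theta^2$ satisfies Definition~\ref{defLF} with $M=2$ and $\sigma_0=\frac12$.

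Finally, let $f$ be admissible for $\eps$ and let $\Theta(x_0)<\theta_0$. By \eqref{decay}, the state stays in $\{\Theta<\theta_0\}$, where $\|x\|<\rho_0$ and $\bar\eps=\eps$. It therefore vanishes by the time $\Theta(x_0)$, which proves \eqref{upper}.
\end{proof}

\subsection{The integral criterion}\label{s24}

Theorem~\ref{th1} involves $G$, whereas Theorem~\ref{th2} involves $\widehat G$. With finitely many inputs, the two costs are comparable.

\begin{lemma}\label{compare}
If $\dim U<\infty$, there is $C_1\ge1$ such that $\widehat G(\lambda)\le C_1(1+G(2\lambda))$ for all $\lambda\ge\omega$.
\end{lemma}

\begin{proof}
Restricting to $(\ker B)^\perp$, we may assume that $B$ is injective. Let $\|x_0\|=1$ and $\Gamma:=1+G(2\lambda)$. By analyticity and Cauchy's estimates, there is $\kappa\in(0,\frac12)$, independent of $\lambda$, such that
\[
S(t)x_0=\sum_{m\ge0}s^mx_m\quad\text{for } s:=\frac{\lambda t-1}{\kappa}\in[-1,1],\qquad\|x_m\|\le C2^{-m}.
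\]
Here and below, $x_m$ in a sum over $m$ denotes the Taylor coefficient, including for $m=0$. Let $\zeta(t)$ be a fixed smooth function of $s$, equal to $1$ for $s\le-1$ and to $0$ for $s\ge1$. Put $\varphi_m(t):=-\zeta'(t)s^m$. These functions are supported in $(0,2/\lambda)$ and satisfy $|\varphi_m|\le C\lambda$ and $|\varphi_m'|\le C(1+m)\lambda^2$.

Choose undisturbed solutions $y_m$ starting at the coefficients $x_m$, with controls $u_m$, such that $\int_0^\infty e^{2\lambda t}\|y_m\|\dd t\le\Gamma\|x_m\|$. Extend them by zero to $t<0$. The convolutions $z_m:=\varphi_m*y_m$ and $v_m:=\varphi_m*u_m$ satisfy $z_m(0)=0$ and
\begin{equation}\label{conv}
\dot z_m=Az_m+Bv_m+\varphi_mx_m,\qquad\lambda\|z_m(t)\|+\|\dot z_m(t)\|\le C(1+m)2^{-m}\lambda^2\Gamma e^{-2\lambda t}.
\end{equation}
The map $(\omega I-A)^{-1}B:U\to X$ is injective, hence bounded below. Applying $(\omega I-A)^{-1}$ to the equation in \eqref{conv} gives
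\[
\|v_m\|_U\le C\big(\|\dot z_m\|+\|z_m\|+|\varphi_m|\,\|x_m\|\big).
\]
Thus $x:=\zeta(t)S(t)x_0+\sum_mz_m$ is an undisturbed solution from the given initial state, with control $u:=\sum_mv_m$, and
\[
\|x(t)\|+\lambda^{-1}\|u(t)\|_U\le C\lambda\Gamma e^{-2\lambda t}.
\]
Inserting this into the definition of $\widehat G$ proves the lemma.
\end{proof}

Our third main result shows that, with finitely many inputs, time-invariant feedback tolerates the same margins as arbitrary causal control, up to a fixed factor and for margins bounded below by a power.

\begin{theorem}\label{th3}
Assume \textup{(H1)} and \textup{(H2)}. For a margin $\eps$, put
\[
J(\eps):=\int_0^1\frac{\mathrm ds}{s\,\Lambda(240/\eps(s))}.
\]
\begin{enumerate}[\upshape(a)]
\item If $\eps$ is attainable, or if $T_\eps(\rho)<\infty$ for some $\rho$, then $J(\eps)<\infty$.
\item Let $\dim U<\infty$. There is $c_0\in(0,1)$, depending only on the system, with the following property. If $J(\eps)<\infty$ and $\eps(s)\ge s^N$ near zero for some $N>0$, then $c_0\eps$ is attainable and $T_{c_0\eps}(\rho)\to0$ as $\rho\to0$.
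\end{enumerate}
\end{theorem}

\begin{proof}
Under either hypothesis of (a), $T_{\eps/2}(\rho)<\infty$ for some $\rho$, by Lemma~\ref{easy} or because $T_{\eps/2}\le T_\eps$. Now apply Theorem~\ref{th1} to $\eps/2$ with $\delta=\frac12$.

For (b), let $\eps(s)\ge s^N$ on $(0,\bar\rho]$, where $\bar\rho\le1$. Take
\[
\delta=\tfrac12,\qquad\lambda_j=2^j\omega,\qquad g_j=C_1(1+G(2\lambda_j)),\qquad c_0=\frac1{8\cdot241\,C_1}.
\]
Let $\rho_j$ be the supremum of the $s\in(0,\bar\rho]$ with $c_0\eps(s)\le1/(8g_{j+1})$, or zero if there is none. For $s\in(\rho_j,\bar\rho]$ we have $1+G(4\lambda_j)>241/\eps(s)$, and hence $\Lambda(240/\eps(s))\le4\lambda_j$. Consequently,
\[
\sum_j\frac{\ln(\bar\rho/\rho_j)}{\lambda_j}=\int_0^{\bar\rho}\sum_{j:\,\rho_j<s}\frac1{\lambda_j}\,\frac{\mathrm ds}s\le8J(\eps)<\infty .
\]
In particular $\rho_j>0$, and $c_0\eps(\rho_j)\le1/(8g_{j+1})$ by continuity. This gives $g_{j+1}\le\rho_j^{-N}/(8c_0)$, so $\sum_j\lambda_j^{-1}\ln D_{j+1}<\infty$ as well. Theorem~\ref{th2} now applies to $c_0\eps$.
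\end{proof}

For ordinary differential equations the criterion is explicit.

\begin{corollary}\label{ode}
Let $(A,B)$ be a controllable pair of matrices on $X=\R^n$, and let $\nu$ be the least integer with $\operatorname{rank}[B,AB,\dots,A^{\nu-1}B]=n$. If $\nu\le2$, some constant margin is attainable. If $\nu\ge3$, a margin $\eps$ is attainable if and only if
\[
\int_0^1\eps(s)^{1/(\nu-2)}\,\frac{\mathrm ds}s<\infty .
\]
\end{corollary}

\begin{proof}
Let $\|x_0\|=1$, and take $\zeta$ as in Lemma~\ref{compare}. Using a fixed right inverse of the controllability matrix, write $-\zeta'S(t)x_0=\sum_{i<\nu}A^iBv_i(t)$, where $|v_i^{(m)}|\le C\lambda^{m+1}$ for $m<\nu$. A telescoping sum shows that
\[
x=\zeta S(t)x_0-\sum_{0\le m<i<\nu}A^{i-1-m}Bv_i^{(m)},\qquad u=-\sum_{i<\nu}v_i^{(i)}
\]
solve \eqref{sys} with $f=0$. This solution vanishes for $t\ge2/\lambda$, so $G(\lambda)\le C\lambda^{\nu-2}$. If $\nu\le2$, then $J(\eps)=0$ for a small constant $\eps$, and Theorem~\ref{th3}(b) applies.

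Let $\nu\ge3$. Choose a unit vector $q$ with $q^\top A^iB=0$ for $i\le\nu-2$. Along an undisturbed solution from $x_0=q$, the function $y=q^\top x$ satisfies $y^{(i)}=q^\top A^ix$ for $i\le\nu-1$. If the last integral below is finite, integration by parts gives
\[
1=y(0)\le\int_0^\infty\frac{t^{\nu-2}}{(\nu-2)!}\,|y^{(\nu-1)}|\dd t\le C\lambda^{2-\nu}\int_0^\infty e^{\lambda t}\|x\|\dd t .
\]
Thus $\Lambda(s)$ is comparable to $s^{1/(\nu-2)}$ for $s\ge1$. Necessity follows from Theorem~\ref{th3}(a). For sufficiency, apply Theorem~\ref{th3}(b) to the margin $\min\{1,\,s+\eps(s)/c_0\}$.
\end{proof}

\section{FTISS stabilization of heat equations}\label{s3}

We apply the preceding results to two classes of PDEs with in-domain disturbances. The first is
\begin{equation}\label{heat}
w_t=\Delta w+b(y)w+\mathbf 1_{\mathcal O}u+f\ \text{ in }\Omega\times\R_{>0},\qquad w=0\ \text{ on }\partial\Omega\times\R_{>0}.
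\end{equation}
Here $\Omega\subset\R^d$, $d\ge1$, is a bounded connected open set of class $C^2$, $b\in L^\infty(\Omega)$, and $\mathcal O\subset\Omega$ is a nonempty open set that is not dense in $\Omega$. We take $X=U=L^2(\Omega)$ and $\VV=H_0^1(\Omega)$.

The second has the boundary conditions of \cite{SZZ}, with the control placed at the Neumann end:
\begin{equation}\label{rod}
w_t=w_{yy}+bw+f\ \text{ in }(0,1)\times\R_{>0},\qquad w(0,t)=0,\qquad w_y(1,t)=u(t).
\end{equation}
Here $b\in\R$. We take $X=L^2(0,1)$, $U=\R$, $\VV=\{v\in H^1(0,1)\mid v(0)=0\}$ and $\ip{Bu}{v}=uv(1)$. Both systems satisfy (H1), with $x(t)=w(\cdot,t)$.

\subsection{Cost analysis}

For \eqref{heat}, the lower estimate uses the Gaussian argument familiar from the cost of null controls \cite{FZ,Miller}, applied to the state instead of the control.

\begin{proposition}\label{prop1}
For system \eqref{heat}, there are $0<c_-\le c_+<\infty$ such that
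\begin{equation}\label{rates}
\liminf_{\lambda\to\infty}\frac{\ln G(\lambda)}{\sqrt\lambda}\ge c_-,\qquad\limsup_{\lambda\to\infty}\frac{\ln\widehat G(\lambda)}{\sqrt\lambda}\le c_+ .
\end{equation}
\end{proposition}

\begin{proof}
For $T\le1$, every $x_0$ can be steered to zero in time $T$ with $\|u\|_{L^2}\le e^{C/T}\|x_0\|$; see \cite{FZ}. Taking $T=\lambda^{-1/2}$ and using \eqref{energy} gives the second inequality.

For the first, choose concentric balls $B_r$ with $B_{4R}\subset\Omega\setminus\overline{\mathcal O}$. Take $\phi\in C_c^\infty(B_R)$ with $\|\phi\|=1$, and $\zeta\in C_c^\infty(B_{3R})$ with $\zeta=1$ on $B_{2R}$. Put $p(t):=S(t)\phi$. By comparison with the Gaussian kernel, $|p(t)|\le Ce^{-c_1/t}$ on $B_{4R}\setminus B_{3R/2}$ for $t\le1$ and some $c_1>0$. On this annulus, $p$ extends by zero to a solution for negative times. Interior gradient estimates therefore give
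\[
\|[\Delta,\zeta]p(t)\|\le Ce^{-c_1/t},\qquad0<t\le1 .
\]

Let $x$ be any undisturbed solution with $x_0=\phi$. Since $\zeta$ vanishes on $\mathcal O$,
\[
\frac{\mathrm d}{\mathrm dt}\ip{x(t)}{\zeta p(\tau-t)}=\ip{x(t)}{[\Delta,\zeta]p(\tau-t)}.
\]
Hence, for small $\tau$,
\[
\tfrac12\le\ip{\phi}{p(\tau)}\le\|x(\tau)\|+Ce^{-c_1/\tau}\int_0^\tau\|x\|\dd t .
\]
Averaging over $\tau\in[\lambda^{-1/2},2\lambda^{-1/2}]$ and minimizing over the control yields
\[
\tfrac12\le\big(\sqrt\lambda\,e^{-\sqrt\lambda}+Ce^{-c_1\sqrt\lambda/2}\big)W_\lambda(\phi).\qedhere
\]
\end{proof}

For \eqref{rod}, the moment method \cite{FR} reduces both estimates to one finite Blaschke product, and the exponents coincide.

\begin{proposition}\label{prop2}
For system \eqref{rod}, the inequalities \eqref{rates} hold with
\[
c_-=c_+=c_*:=\frac{2\sqrt2}{\pi}\ln(1+\sqrt2).
\]
\end{proposition}

\begin{proof}
Choose normalized eigenfunctions $e_n$ with $e_n(1)=\sqrt2$. For $f=0$, the modes satisfy
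\[
\dot x_n=-\mu_nx_n+\sqrt2\,u,\qquad\mu_n=\pi^2(n-\tfrac12)^2-b,\qquad n\ge1 .
\]
Put $a_n:=\lambda-\mu_n$, and let $N$ be the number of positive $a_n$. Define
\[
\mathcal P(\lambda):=\prod_{m=2}^N\frac{a_1+a_m}{a_1-a_m}.
\]
Since $a_1-a_m=\pi^2m(m-1)$, we have
\[
\ln\mathcal P(\lambda)=\sum_{m\ge2}\Phi\Big(\pi\sqrt{m(m-1)/a_1}\Big),
\]
where $\Phi(y)=\ln((2-y^2)/y^2)$ for $0<y\le1$ and $\Phi(y)=0$ for $y>1$. The function $\Phi$ is nonincreasing and integrable. Comparison with Riemann sums gives
\begin{equation}\label{riemann}
\lim_{\lambda\to\infty}\frac{\ln\mathcal P(\lambda)}{\sqrt\lambda}=\frac1\pi\int_0^1\ln\frac{2-y^2}{y^2}\dd y=c_* .
\end{equation}
Below, $X_n(z)$ denotes the Laplace transform of $e^{\lambda t}x_n(t)$.

\emph{Lower bound.} Consider a solution starting at $e_1$ with $E:=\int_0^\infty e^{\lambda t}\|x\|\dd t<\infty$. Each $X_n$ is holomorphic and bounded by $E$ in $\operatorname{Re}z>0$. Subtracting the equation of mode $2$ from that of mode $n$ eliminates $u$ and gives
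\[
(z-a_n)X_n(z)-x_n(0)=(z-a_2)X_2(z).
\]
Thus $X_2(a_n)=0$ for $3\le n\le N$, and $X_2(a_1)=-1/(a_1-a_2)$. Division by the Blaschke factors $(z-a_n)/(z+a_n)$, $3\le n\le N$, preserves the bound $E$. Evaluating the quotient at $a_1$, we find
\begin{equation}\label{e1}
G(\lambda)\ge W_\lambda(e_1)\ge\frac{\mathcal P(\lambda)}{a_1+a_2}.
\end{equation}

\emph{Upper bound.} Suppose first that $|a_n|\ge1$ for all $n$. For $n\le N$, put
\[
\mathcal B_n(z):=\prod_{m\le N,\ m\ne n}\frac{z-a_m}{z+a_m}.
\]
From $|a_n-a_m|=\pi^2|m-n|(m+n-1)$, we obtain
\begin{equation}\label{factorial}
\frac{2a_n}{|\mathcal B_n(a_n)|}=\frac{(2n-1)\prod_{m\le N}(a_n+a_m)}{\pi^{2N-2}\,(N-n)!\,(N+n-1)!}\le4Na_1\mathcal P(\lambda).
\end{equation}
Indeed, the product in the numerator decreases with $n$, the denominator increases with $n$, and the value at $n=1$ is $2a_1\mathcal P(\lambda)$.

Given an initial state, define $v(t)=e^{\lambda t}u(t)$ by its Laplace transform
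\[
\hat v(z):=-\frac1{\sqrt2}\sum_{n\le N}x_n(0)\,\frac{2a_n}{z+a_n}\,\frac{\mathcal B_n(z)}{\mathcal B_n(a_n)} .
\]
By Plancherel's theorem and \eqref{factorial}, $\|v\|_{L^2}\le C\lambda^2\mathcal P(\lambda)\|x(0)\|$. Also $x_n(0)+\sqrt2\,\hat v(a_n)=0$ for $n\le N$. Therefore none of the rational functions
\[
X_n(z)=\frac{x_n(0)+\sqrt2\,\hat v(z)}{z-a_n},\qquad n\ge1,
\]
has a pole in $\operatorname{Re}z\ge0$, and
\[
\|e^{\lambda t}x_n\|_{L^2}\le|x_n(0)|+\sqrt2\,|a_n|^{-1}\|v\|_{L^2}.
\]
The $a_n$ are at least $2\pi^2$ apart, so $\sum_na_n^{-2}\le C$. We conclude that $\widehat G(\lambda)\le C\lambda^2\mathcal P(\lambda)$.

For general $\lambda$, some $\lambda'\in[\lambda,\lambda+2]$ has distance at least one from all $\mu_n$, and $\widehat G(\lambda)\le C\widehat G(\lambda')$. Together with \eqref{riemann} and \eqref{e1}, this proves the proposition.
\end{proof}

Since $G$ is nondecreasing and $G(\lambda)\le\widehat G(2\lambda)$, both systems satisfy (H2).

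\subsection{Assessment of margins and settling times}

For a margin $\eps$, put
\[
\psi(\rho):=\ln\frac2{\eps(\rho)},\qquad I(\rho):=\int_0^\rho\frac{\mathrm ds}{s\,\psi(s)^2}.
\]
We can now prove our fourth main result.

\begin{theorem}\label{th4}
For system \eqref{heat} or system \eqref{rod}, and for any margin $\eps$, the following are equivalent:
\begin{enumerate}[\upshape(i)]
\item $\eps$ is attainable, that is, some continuous time-invariant feedback law admits an FTISS-LF with $\chi^{-1}(\rho)=\rho\eps(\rho)$ near zero;
\item $T_\eps(\rho)<\infty$ for some $\rho\in(0,1)$;
\item $I(1)<\infty$.
\end{enumerate}
If these conditions hold and $\psi(\rho)I(\rho)\to\infty$ as $\rho\to0$, then
\begin{equation}\label{asym}
c_-^2\le\liminf_{\rho\to0}\frac{T_\eps(\rho)}{I(\rho)}\le\limsup_{\rho\to0}\frac{T_\eps(\rho)}{I(\rho)}\le c_+^2,
\end{equation}
and the upper bound remains valid when only feedback laws are allowed. Under the same hypotheses, system \eqref{rod} therefore satisfies
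\[
T_\eps(\rho)\sim\frac8{\pi^2}\ln^2(1+\sqrt2)\int_0^\rho\frac{\mathrm ds}{s\ln^2(2/\eps(s))}\qquad\text{as }\rho\to0 .
\]
\end{theorem}

\begin{proof}
By \eqref{rates},
\begin{equation}\label{Lam}
\Lambda(s)\le(c_-^{-2}+o(1))\ln^2s\qquad\text{as }s\to\infty .
\end{equation}
Hence $\Lambda(240/\eps)\le C\psi^2$. By Theorem~\ref{th3}(a), each of (i) and (ii) implies (iii).

Assume (iii). Then $\eps(\rho)\to0$ as $\rho\to0$. By \eqref{lower} and \eqref{Lam}, the lower limit in \eqref{asym} is at least $c_-^2/(1+4\delta)$ for every $\delta\in(0,\frac12]$, and so it is at least $c_-^2$.

Fix such a $\delta$. For $\lambda_0$ large, put
\[
\lambda_j:=(1+\delta)^j\lambda_0,\qquad g_j:=e^{(c_++\delta)\sqrt{\lambda_j}}\ge\widehat G(\lambda_j),
\]
and choose $\rho_j\in(0,1)$ with $\eps(\rho_j)=\delta/(4g_{j+1})$. The $\rho_j$ decrease strictly to zero. Let $c_\delta:=(c_++\delta)(1+2\delta)$. If $\lambda_0$ is large enough, then
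\[
c_+\sqrt{\lambda_j}\le\psi(s)\le c_\delta\sqrt{\lambda_j},\qquad\rho_{j+1}\le s\le\rho_j .
\]
Define $\lambda(s):=\lambda_j$ on $(\rho_{j+1},\rho_j]$, and $\widetilde I(\rho):=\int_0^\rho\mathrm ds/(s\lambda(s))$. It follows that
\[
c_+^2I\le\widetilde I\le c_\delta^2I\ \text{ on }(0,\rho_0],\qquad\widetilde I(\rho_j)=\sum_{i\ge j}\frac{\ln(\rho_i/\rho_{i+1})}{\lambda_i}.
\]
Since also $\ln D_j\le C\sqrt{\lambda_j}$, condition \eqref{hyp} holds. Theorem~\ref{th2} gives (i) and (ii).

It remains to estimate $\Theta$. For $x$ in shell $j$, estimate \eqref{shell} gives
\[
(1-\delta)\Theta(x)\le\widetilde I(\rho_j)-\frac{\ln(\rho_j/\|x\|)}{\lambda_j}+3\sum_{i\ge j}\frac{\ln D_{i+1}}{\lambda_i}+\frac3{\lambda_j}\sum_{i\le j}\ln D_i .
\]
The first two terms together are at most $\widetilde I(\|x\|)$, because $\lambda(s)\ge\lambda_j$ for $s\le\rho_j$. The other two are bounded by geometric sums. Thus
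\begin{equation}\label{Theta}
(1-\delta)\Theta(x)\le c_\delta^2\,I(\|x\|)+C_\delta\lambda_j^{-1/2}.
\end{equation}
As $x\to0$, the shell index $j$ tends to infinity. If $\psi I\to\infty$, then
\[
\sqrt{\lambda_j}\,\Theta(x)\ge\sqrt{\lambda_j}\,\widetilde I(\rho_{j+1})\ge\frac{c_+^2}{c_\delta}\,\psi(\rho_{j+1})I(\rho_{j+1})\to\infty .
\]
So the last term of \eqref{Theta} is $o(\Theta(x))$. By \eqref{upper}, the upper limit in \eqref{asym} is at most $c_\delta^2/(1-\delta)$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{remark}
For \eqref{rod}, a scalar disturbance suffices for the negative results. By \eqref{e1}, the proof of Theorem~\ref{th1} can be run with $W_\lambda(e_1)$ in place of $G(\lambda)$ and with $\phi=\pm e_1$. The disturbance then has the form $a(t)\sin(\pi y/2)$.
\end{remark}

\begin{remark}\label{gamma}
The criterion concerns the Lyapunov gain $\chi$, and not the gain $\gamma$ in \eqref{ftiss}. For \eqref{heat}, apply on each interval $[n,n+1]$ the minimal-norm null control of $x(n)$. This causal controller gives $\|x(t)\|\le C\|f\|_\infty$ for $t\ge1$. Yet it cannot guarantee finite-time convergence under any constant margin, by Theorem~\ref{th4}. So a small-gain argument based on such an estimate does not preserve finite-time convergence.
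\end{remark}

\subsection{Examples}

The following margins are specified near zero. Unless stated otherwise, the conclusions hold for both \eqref{heat} and \eqref{rod}.

\paragraph{Constant and logarithmic margins.} If $\eps$ is constant, or if $\eps(\rho)=\ln^{-N}(1/\rho)$ with $N>0$, then $I(1)=\infty$. Hence no feedback law admits an FTISS-LF with $\chi(s)\le Cs$ near zero. In particular, the gain $Cs^{2/(1+r)}$ obtained in \cite{SZZ} by damping every point is out of reach for these actuators.

\paragraph{The threshold.} The margin $\eps(\rho)=\exp(-\ln^a(1/\rho))$, $a>0$, is attainable if and only if $a>\frac12$. For $\frac12<a<1$ we have $\psi I\to\infty$, and system \eqref{rod} satisfies
\[
T_\eps(\rho)\sim\frac{c_*^2}{2a-1}\,\ln^{1-2a}\frac1\rho,\qquad c_*^2\approx0.630 .
\]

\paragraph{Power margins.} Every margin $\eps(\rho)=\rho^a$, $a>0$, is attainable. Thus a single feedback law, designed from the linear model, gives local finite-time convergence under all perturbations with $\|f\|\le\|x\|^{1+a}$, whether or not they are local in space. Here $\psi I$ stays bounded, so \eqref{asym} does not apply, but the order of $T_\eps$ is still determined. On shell $j$, \eqref{shell} gives $\ln(1/\|x\|)\le C\sqrt{\lambda_j}$. By \eqref{lower}, \eqref{upper} and \eqref{Theta}, for small $\rho$ the time $T_\eps(\rho)$ lies between two positive multiples of $1/\ln(1/\rho)$.

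\section{Conclusion}\label{s4}

We related the robustness of finite-time stabilization to the cost of rapid stabilization. For the heat equations \eqref{heat} and \eqref{rod}, one integral decides whether a continuous nondecreasing margin is attainable. When it converges, a continuous time-invariant feedback law makes the system FTISS with the prescribed Lyapunov gain near zero. When it diverges, no causal controller that keeps the state in a fixed ball can guarantee finite-time convergence. For other rapidly stabilizable parabolic systems with finitely many inputs, we obtained the criterion up to a constant factor, for margins bounded below by a power. We have not determined the constant in the optimal settling time for localized control or for power margins. Nor have we characterized the gains $\gamma$ in \eqref{ftiss} that feedback laws can achieve.

\begin{thebibliography}{99}\small
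\bibitem{ACVC} O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs, arXiv:2610.17484.
\bibitem{BB} S. P. Bhat, D. S. Bernstein, Finite-time stability of continuous autonomous systems, SIAM J. Control Optim. 38 (2000) 751--766.
\bibitem{CN} J.-M. Coron, H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, Arch. Ration. Mech. Anal. 225 (2017) 993--1023.
\bibitem{DL} R. Dautray, J.-L. Lions, Mathematical Analysis and Numerical Methods for Science and Technology, Vol.~5, Springer, 1992.
\bibitem{FR} H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, Arch. Ration. Mech. Anal. 43 (1971) 272--292.
\bibitem{FZ} E. Fern\'andez-Cara, E. Zuazua, The cost of approximate controllability for heat equations: the linear case, Adv. Differential Equations 5 (2000) 465--514.
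\bibitem{GHMXZ} L. Gagnon, A. Hayat, S. Marx, S. Xiang, C. Zhang, Quantitative Fredholm backstepping and rapid stabilization, arXiv:2605.17941.
\bibitem{HEPW} X.-X. Han, D. Efimov, A. Polyakov, K.-N. Wu, Input-to-state stability analysis of heat equation with boundary finite-time control, Automatica 160 (2024) 111443.
\bibitem{HJF} Y. Hong, Z.-P. Jiang, G. Feng, Finite-time input-to-state stability and applications to finite-time control design, SIAM J. Control Optim. 48 (2010) 4395--4418.
\bibitem{KK} I. Karafyllis, M. Krstic, Input-to-State Stability for PDEs, Springer, 2019.
\bibitem{KPZ} P. P. Khargonekar, I. R. Petersen, K. Zhou, Robust stabilization of uncertain linear systems: quadratic stabilizability and $H^\infty$ control theory, IEEE Trans. Automat. Control 35 (1990) 356--361.
\bibitem{Korobov} V. I. Korobov, A general approach to the solution of the bounded control synthesis problem in a controllability problem, Mat. Sb. 109 (1979) 582--606.
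\bibitem{LT} I. Lasiecka, R. Triggiani, Control Theory for Partial Differential Equations I: Abstract Parabolic Systems, Cambridge University Press, 2000.
\bibitem{LTT} Y. Liu, T. Takahashi, M. Tucsnak, Single input controllability of a simplified fluid-structure interaction model, ESAIM Control Optim. Calc. Var. 19 (2013) 20--42.
\bibitem{LEPP} F. Lopez-Ramirez, D. Efimov, A. Polyakov, W. Perruquetti, Finite-time and fixed-time input-to-state stability: explicit and implicit approaches, Systems Control Lett. 144 (2020) 104775.
\bibitem{Miller} L. Miller, Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time, J. Differential Equations 204 (2004) 202--226.
\bibitem{MP} A. Mironchenko, C. Prieur, Input-to-state stability of infinite-dimensional systems: recent results and open questions, SIAM Rev. 62 (2020) 529--614.
\bibitem{PCR} A. Polyakov, J.-M. Coron, L. Rosier, On boundary finite-time feedback control for heat equation, in: Proc. 20th IFAC World Congress, 2017.
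\bibitem{PEP} A. Polyakov, D. Efimov, W. Perruquetti, Finite-time and fixed-time stabilization: implicit Lyapunov function approach, Automatica 51 (2015) 332--340.
\bibitem{Seidman} T. I. Seidman, How violent are fast controls?, Math. Control Signals Systems 1 (1988) 89--95.
\bibitem{Sontag} E. D. Sontag, Smooth stabilization implies coprime factorization, IEEE Trans. Automat. Control 34 (1989) 435--443.
\bibitem{SW} E. D. Sontag, Y. Wang, On characterizations of the input-to-state stability property, Systems Control Lett. 24 (1995) 351--359.
\bibitem{SZZ} X. Sun, J. Zheng, G. Zhu, Finite-time input-to-state stability for infinite-dimensional systems, arXiv:2408.10378.
\bibitem{SK} H. J. Sussmann, P. V. Kokotovi\'c, The peaking phenomenon and the global stabilization of nonlinear systems, IEEE Trans. Automat. Control 36 (1991) 424--440.
\bibitem{WK} Z. Wan, M. V. Kothare, An efficient off-line formulation of robust model predictive control using linear matrix inequalities, Automatica 39 (2003) 837--846.
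\bibitem{Xiang} S. Xiang, Quantitative rapid and finite time stabilization of the heat equation, arXiv:2010.04696.
\bibitem{XXZ} S. Xiang, Y. Xiao, C. Zhang, Quantitative rapid stabilization for parabolic equations via the linear quadratic theory, arXiv:2606.09063.
\bibitem{ZZ} J. Zheng, G. Zhu, Input-to-state stabilization of 1-D parabolic equations with Dirichlet boundary disturbances under boundary fixed-time control, arXiv:2407.15292.
\end{thebibliography}

\end{document}
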